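# A threshold at inertia one for the inertial relaxed CQ algorithm in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the inertial relaxed CQ algorithm can approach the minimum-norm solution of a split feasibility problem with level-set constraints. Its known convergence theorems bound the inertial coefficients by some $\theta<1$. For each $\theta>1$, we give an explicit adaptive choice of parameters that keeps strong convergence under the standard assumptions. The error is $O(e^{-\omega\sqrt k})$, for some $\omega>0$, if the problem has a local error bound and an identifiable manifold. Every finite-dimensional semialgebraic problem with a Slater point has both properties for almost every anchor. We also construct a problem in $\ell_2$ with both properties on which, starting from the origin, the best order of convergence over all admissible parameters is $1$ for $\theta<1$ and $2$ for $\theta=1$. Thus superpolynomial convergence throughout this class is possible exactly when $\theta>1$.

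**Keywords.** Convergence rate; Identifiable manifold; Inertia; Relaxed CQ algorithm; Split feasibility problem.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $x\in C$ with $Ax\in Q$. We consider the case

$$C=\{x\in H_1: c(x)\le0\},\qquad Q=\{y\in H_2:q(y)\le0\},\tag{1.1}$$

where $c$ and $q$ are real-valued convex functions. The usual assumptions are in force throughout:

(a1) the solution set $S$ is nonempty;

(a2) $\partial c$ and $\partial q$ have nonempty values and are bounded on bounded sets.

Byrne's CQ algorithm [2] uses the projections onto $C$ and $Q$. Yang [3] replaced them by projections onto half-spaces, and Dang *et al.* [4] added inertia. To obtain strong convergence, Gibali *et al.* [5] introduced the scheme

$$\left[\begin{array}{l}w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ v^k=P_{C_k}(w^k-\lambda_k\nabla f_k(w^k)),\\ x^{k+1}=(1-\beta_k-\gamma_k)w^k+\beta_kv^k.\end{array}\right.\tag{1.2}$$

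Here $\xi^k\in\partial c(w^k)$, $\zeta^k\in\partial q(Aw^k)$, and

$$C_k=\{x:c(w^k)+\langle\xi^k,x-w^k\rangle\le0\},\qquad Q_k=\{y:q(Aw^k)+\langle\zeta^k,y-Aw^k\rangle\le0\},$$

$$f_k(x)=\tfrac12\|(I-P_{Q_k})Ax\|^2,\qquad \lambda_k=\frac{\rho_kf_k(w^k)}{\|\nabla f_k(w^k)\|^2+\|w^k-P_{C_k}w^k\|^2},\tag{1.3}$$

with $\lambda_k=0$ if the denominator vanishes. We call the parameters *$\theta$-admissible* if

$$0\le\alpha_k\le\theta,\qquad \beta_k,\gamma_k\ge0,\qquad \beta_k+\gamma_k\le1,\qquad 0<\rho_k<4.\tag{1.4}$$

The weight $\gamma_k$ pulls the iterate towards the origin, which serves as the anchor.

Li, Wang and Yu [6] weakened the conditions of [5]. They proved that $x^k\to\bar z:=P_S(0)$ when $\theta<1$, the sequence $\alpha_k\|x^k-x^{k-1}\|$ is summable or $o(\gamma_k)$, and

$$\inf_k\rho_k(4-\rho_k)>0,\qquad \frac{\gamma_k}{\beta_k(1-\beta_k-\gamma_k)}\to0,\qquad \gamma_k\to0,\qquad \sum_k\gamma_k=\infty.$$

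They also reported faster runs with vanishing $\beta_k$ and oscillating $\gamma_k$. Such conditions, however, limit the speed. Since $\|v^k-\bar z\|\le\|w^k-\bar z\|$, the last line of (1.2) gives

$$\gamma_k\|\bar z\|\le\|w^k-\bar z\|+\|x^{k+1}-\bar z\|.\tag{1.5}$$

If $\sum_k\gamma_k=\infty$, the errors are therefore not summable on any problem with $\bar z\ne0$.

In this paper, we ask how fast (1.2) can be when its parameters are free, and what inertia contributes. We prove the following.

1. For each $\theta>1$, there is a $\theta$-admissible rule, using no constant of the problem, that gives $x^k\to\bar z$ under (a1)–(a2) (Theorem 3.1).
2. Under a local error bound and an identifiable manifold, the same rule gives $\|x^k-\bar z\|=O(e^{-\omega\sqrt k})$ (Theorem 3.2). This covers nonsmooth semialgebraic problems in finite dimensions with a Slater point, for almost every anchor (Example 4.1).
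3. For $\theta\le1$ this is impossible. On one problem in $\ell_2$ satisfying the same hypotheses, the best order from the origin is $1$ if $\theta<1$ and $2$ if $\theta=1$. This holds even for parameters chosen with full knowledge of the problem (Theorem 4.1).

Among related methods, Barros *et al.* [7] obtained explicit rates for Halpern iterations under error bounds; nonsummable anchor weights meet the obstruction (1.5) there too. Faster rates for nonsmooth problems are known for more elaborate algorithms. Davis and Jiang [8] use a randomized Goldstein-type method with a line search, which locally needs $O(\log^3(1/\epsilon))$ oracle calls for generic semialgebraic objectives. Kong and Lewis [9] prove a rate $e^{-\omega\sqrt k}$ for an idealized iteration with exact Goldstein subgradients. The bundle-level methods of [10, 11] converge linearly for piecewise smooth data, with a bundle size tied to the number of pieces. Our rule needs $O(\log^2(1/\epsilon))$ iterations of (1.2) itself, so it stores no cuts and only two iterates. To our knowledge, neither this behaviour of (1.2) nor the threshold $\theta=1$ has been established before.

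Several ideas are borrowed. Geometrically decreasing steps under sharp growth come from Shor and Goffin; see [12]. Extrapolation after a fast relaxation underlies the ravine method [13] and projective integration [14]. Geometric cancellation of the normal part of an averaged subgradient is central to [8]. The new device is to obtain this cancellation from inertia. A coefficient above one expands the velocity in every direction, while the relaxed projections damp its components across the manifold. As in the power method, the tangential component comes to dominate.

## 2. Preliminary

We write $B(x,r)$ for a closed ball. The letter $M$ denotes a positive constant, independent of the iteration indices, which may change between occurrences. We use standard convex analysis from [15], in particular

$$\langle\bar z,z-\bar z\rangle\ge0\quad\text{for all }z\in S.\tag{2.1}$$

**Lemma 2.1** ([16]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

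**Lemma 2.2** ([6, Lemma 3.2]). *In (1.2), every $z\in S$ satisfies*

$$\|v^k-z\|^2\le\|w^k-z\|^2-\tau_k,\qquad \tau_k=(4-\rho_k)\lambda_kf_k(w^k).$$

Put $R(x)=\max\{c(x),q(Ax),0\}$. Our rate requires two conditions, for some $r,\kappa,L>0$.

(b1) $\operatorname{dist}(x,S)\le\kappa R(x)$ for all $x\in B(\bar z,r)$.

(b2) There is a closed set $\mathcal M\subset S$ containing $P_S(u)$ for all $\|u\|\le r$, such that $D:=\operatorname{dist}(\cdot,\mathcal M)$ satisfies

$$D(y+t(y'-y))\le Lt^2\|y'-y\|^2\quad\text{for all }y,y'\in\mathcal M\cap B(\bar z,r),\ t\ge1.\tag{2.2}$$

Slater's condition implies (b1). Indeed, if $c(x^*),q(Ax^*)\le-\delta<0$, then $x+\frac{R(x)}{R(x)+\delta}(x^*-x)\in S$. Condition (b2) is a metric form of the existence of an identifiable manifold [17, 18], and that term refers to (b2) in this paper. It requires no smoothness of $c$ or $q$.

**Lemma 2.3.** *Assume (b2). Let $y\ne y'$ lie in $\mathcal M\cap B(\bar z,\varrho)$, where $\varrho\le r$, and put $e=(y'-y)/\|y'-y\|$.*

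(i) *If $\langle\nu,z-y\rangle\le\delta\|\nu\|$ for all $z\in S$, then $\langle\nu,e\rangle\le(\delta/t+Lt)\|\nu\|$ for all $t\ge\|y'-y\|$.*

(ii) *$|\langle\bar z,e\rangle|\le4L\varrho\|\bar z\|$.*

(iii) *If $x,x'\in B(\bar z,r/3)$, $t\ge1$ and $\Delta=D(x)+D(x')$, then*

$$D(x+t(x'-x))\le t\Delta+Lt^2(\|x'-x\|+\Delta)^2.$$

*Proof.* By (2.2), $\operatorname{dist}(y+te,S)\le Lt^2$, which gives (i).

Next, $D(2\bar z-y)\le4L\varrho^2$, so (2.1) yields $\langle\bar z,y-\bar z\rangle\le4L\varrho^2\|\bar z\|$. Hence (i) applies with $\nu=-\bar z$, $\delta=4L\varrho^2$ and $t=2\varrho$. Exchanging $y$ and $y'$ gives the other sign in (ii).

For (iii), apply (2.2) to points of $\mathcal M$ whose distances from $x,x'$ tend to $D(x),D(x')$. □

## 3. Convergence analysis

In this section $\theta>1$, $\rho_k\equiv2$, and $x^0$ is arbitrary. Let $v(w)$ be the result of the second line of (1.2) at $w$, for any choice of subgradients, and put

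$$s(w)=\tfrac12(w-v(w)),\qquad T_\gamma w=w-s(w)-\gamma w.$$

Thus $x^{k+1}=w^k-2\beta_ks(w^k)-\gamma_kw^k$.

**The parameter rule.** Let $\mu=\theta/(\theta-1)$, $\bar\varepsilon_j=1/(2\sqrt j)$ and $\varepsilon_1=1/2$. Fix an integer $m_0\ge2$ with $\theta^{m_0}\ge4$. The iterations are grouped into cycles $j=1,2,\dots$. Cycle $j$ starts at the current iterate, denoted by $b_j$, and uses

$$\varepsilon=\varepsilon_j,\quad m=m_j=\max\Big\{m_{j-1},\Big\lfloor\Big(\frac{j}{\log(1/\varepsilon_j)}\Big)^{1/20}\Big\rfloor\Big\},\quad\sigma=1-\frac1m,\quad\Lambda=\theta^m.\tag{3.1}$$

Let $N$ be the least integer with $\sigma^N\le\varepsilon^2$, and set

$$t_i=\varepsilon^4\sigma^i\Lambda^{i-N}\quad(0\le i\le N),\qquad\Gamma=\sum_{i=0}^N\Lambda^{N-i}t_i.\tag{3.2}$$

*Stage 1.* Take $\alpha_k=0$, $\beta_k=1/2$, and successively $\gamma_k=\varepsilon,\varepsilon\sigma,\varepsilon\sigma^2,\dots$, as long as this weight is at least $t_0/\Lambda$. Denote the final iterate by $a_j$.

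*Stage 2.* Number the next iterations $n=0,\dots,Nm$. Take $\alpha_k=0$ for $n=0$ and $\alpha_k=\theta$ afterwards. If $m$ does not divide $n$, take $\beta_k=\gamma_k=0$. If $n=im$, write $w_i=w^k$ and test whether $\|s(w_i)\|\le mt_i$.

- If so, take $\beta_k=1/(2\mu)$ and $\gamma_k=t_i/\mu$.
- If not, take $\beta_k=\gamma_k=0$, set $\varepsilon_{j+1}=\bar\varepsilon_{j+1}$, and end the cycle.

The cycle is *successful* if all $N+1$ tests are passed.

*Stage 3.* In a successful cycle, let $g_j$ be $-\mu/\Gamma$ times the last displacement $x^{k+1}-x^k$ of Stage 2. Put

$$\varepsilon_{j+1}=\min\{\bar\varepsilon_{j+1},\max\{\varepsilon_j/2,\|g_j\|\}\},\qquad\eta_j=\frac1{m_j}\min\Big\{1,\frac{\varepsilon_{j+1}}{\|g_j\|}\Big\},\tag{3.3}$$

with $\eta_j=1/m_j$ if $g_j=0$. Continue with $\beta_k=\gamma_k=0$ and $\alpha_k=\theta$, reducing the last coefficient so that this stage has total displacement $-\eta_jg_j$. This takes at most $1+\log_\theta(\mu/\Gamma)$ iterations.

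The rule is $\theta$-admissible and inspects only $\|w^k-v^k\|$ and $\|x^{k+1}-x^k\|$. Its definition gives

$$\varepsilon_j/2\le\varepsilon_{j+1}\le\bar\varepsilon_{j+1},\qquad m_j\le Mj^{1/20}\le M\varepsilon_j^{-1/10},\tag{3.4}$$

$$\varepsilon^4\le\Gamma\le m\varepsilon^4,\qquad\varepsilon^2/2\le\sigma^N\le\varepsilon^2,\qquad t_{i+1}=\sigma\Lambda t_i\ge2t_i.\tag{3.5}$$

Two further consequences will be used repeatedly.

(F1) If $\varepsilon_{j+1}<\bar\varepsilon_{j+1}$, then cycle $j$ is successful and $\|g_j\|\le\varepsilon_{j+1}$. This happens infinitely often if $\sum_j\varepsilon_j<\infty$.

(F2) If $\{m_j\}$ is bounded, then $\varepsilon_j\le e^{-\omega_0j}$ for some $\omega_0>0$.

We next describe Stage 2. Put $F_i=s(w_i)+t_iw_i$. After the iteration at which test $i$ is passed, define

$$d_i=\mu(x^{k+1}-x^k),\qquad p_{i+1}=x^{k+1}-d_i,$$

and let $p_0=a_j$, $d_{-1}=0$. Since $\mu+\theta=\mu\theta$, an extrapolation with coefficient $\theta$ fixes the point $x^k-\mu(x^k-x^{k-1})$ and multiplies the displacement by $\theta$. Therefore

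$$w_i=p_i+\Lambda d_{i-1},\qquad d_i=\Lambda d_{i-1}-F_i=T_{t_i}w_i-p_i,\qquad p_{i+1}=p_i+F_i/\theta.\tag{3.6}$$

In a successful cycle, this yields

$$\Gamma g_j=-d_N=\sum_{i=0}^N\Lambda^{N-i}F_i,\qquad b_{j+1}=p_{N+1}+d_N-\eta_jg_j.\tag{3.7}$$

Four lemmas prepare the main results.

**Lemma 3.1.** *Let $w$ range over a bounded set, $z\in S$ and $0<\gamma\le1/2$.*

(i) *We have $\langle s(w),w-z\rangle\ge\|s(w)\|^2$, hence $\|s(w)\|\le\operatorname{dist}(w,S)$. Moreover,*

$$\|T_\gamma w-\bar z\|\le(1-\gamma)\|w-\bar z\|+\gamma\|\bar z\|,\tag{3.8}$$

$$\|T_\gamma w-z\|^2\le\|w-z\|^2-\tfrac12\|s(w)\|^2-2\gamma\langle w,w-z\rangle+3\gamma^2\|w\|^2.\tag{3.9}$$

(ii) *For every $\delta>0$, there is $M_\delta$ such that*

$$\langle\bar z,\bar z-w\rangle\le\delta+M_\delta\|s(w)\|,\tag{3.10}$$

$$\|T_\gamma w-\bar z\|^2\le(1-2\gamma)\|w-\bar z\|^2+2\gamma\delta+M_\delta\gamma^2.\tag{3.11}$$

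(iii) *Under (b1), for $w\in B(\bar z,r)$, we have $\operatorname{dist}(w,S)\le M\|s(w)\|$, and (ii) holds with $\delta=0$.*

*Proof.* Write $s,f,\tau$ for the quantities at $w$. Expanding Lemma 2.2 gives

$$4\|s\|^2+\tau\le4\langle s,w-z\rangle.$$

This proves the first assertion. It also gives (3.9), because $\|s+\gamma w\|^2\le\frac32\|s\|^2+3\gamma^2\|w\|^2$. Inequality (3.8) follows from $T_\gamma w=(\frac12-\gamma)w+\frac12v(w)$.

By (a2) and the definitions of the half-spaces, $R(w)^2\le M(\|s\|^2+f)$. The denominator in (1.3) is at most $2\|A\|^2f+4\|s\|^2$. It vanishes only if $f=0$, since $2f\le\langle\nabla f(w),w-z\rangle$. Hence

$$4f^2\le\tau(2\|A\|^2f+4\|s\|^2),$$

and so $f\le\|s\|^2+M\tau$. Taking $z=P_Sw$ above, we conclude that

$$R(w)^2\le M\|s\|\operatorname{dist}(w,S).\tag{3.12}$$

If (3.10) failed, a bounded sequence would satisfy $\langle\bar z,\bar z-w_n\rangle>\delta+n\|s(w_n)\|$. Then $s(w_n)\to0$, and $R(w_n)\to0$ by (3.12). By weak lower semicontinuity, a weak cluster point would lie in $S$ and contradict (2.1). Inequality (3.11) follows from (3.9), (3.10) and Young's inequality, after enlarging $M_\delta$.

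Finally, (iii) follows from (3.12) and $\langle\bar z,\bar z-w\rangle\le\|\bar z\|\operatorname{dist}(w,S)$. □

**Lemma 3.2.** *The sequences $\{x^k\}$ and $\{w^k\}$ are bounded, and the following hold for all large $j$.*

(i) *All points of Stage 2 lie within $M\varepsilon_j^3/m_j$ of $a_j$. All points of Stages 2 and 3, including $b_{j+1}$, lie within $M\varepsilon_{j+1}/m_j$ of $a_j$.*

(ii) *If cycle $j$ is successful, then $\|s(a_j)\|\le\varepsilon_j^3$ and*

$$\langle g_j,a_j-z\rangle\ge\langle a_j,a_j-z\rangle-M(1+\|z\|)\varepsilon_j^3\quad\text{for all }z\in S.\tag{3.13}$$

*Proof.* By (3.4), we may assume $4m^3\varepsilon\le1$. Put $U=1+\|a_j\|$. Suppose that tests $0,\dots,i$ are passed and $\|w_l\|\le2U$ for $l\le i$. Then $\|F_l\|\le2mUt_l$, and (3.6) gives

$$\|d_i\|\le2m^2U\varepsilon^4\Lambda^{i-N},\qquad\|p_{i+1}-a_j\|\le2m^2U\varepsilon^4.$$

The points up to the next test have the form $p_{i+1}+\theta^ld_i$ with $0\le l\le m$, and only $l=0$ occurs if $i=N$. They therefore lie within $4m^2U\varepsilon^4\le U\varepsilon^3/m$ of $a_j$. In particular their norms are at most $2U$, so the estimate holds throughout Stage 2 by induction. Stage 3 moves by at most $\varepsilon_{j+1}/m_j$.

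Put $W_j=\max\{\|a_j-\bar z\|,1+\|\bar z\|\}$. The first anchor weight of cycle $j+1$ is $\varepsilon_{j+1}$. By (3.8), the resulting iterate has distance from $\bar z$ at most

$$(1-\varepsilon_{j+1})\|a_j-\bar z\|+\varepsilon_{j+1}(1+\|\bar z\|)+U\varepsilon_j^3\le(1+2\varepsilon_j^3)W_j.$$

The rest of Stage 1 preserves this bound. Since $\sum_j\varepsilon_j^3<\infty$, boundedness and (i) follow.

In a successful cycle, $\|s(a_j)\|\le mt_0\le\varepsilon^3$. By (3.7), $g_j$ is a convex combination of the vectors $s(w_i)/t_i+w_i$. Lemma 3.1(i) and the tests give

$$\langle s(w_i)/t_i,a_j-z\rangle\ge-m\|a_j-w_i\|\ge-M\varepsilon^3.$$

Replacing each remaining $w_i$ by $a_j$ gives (3.13). □

The next lemma shows that anchored steps are attracted to $\mathcal M$. Its first inequality is a form of the known linear growth away from an identifiable set; compare [19].

**Lemma 3.3.** *Assume (b1)–(b2). There are $K\ge1$, $\chi\in(0,1)$ and a neighborhood of $\bar z$ such that the following hold for every $w$ in it. If $y\in\mathcal M$ and $\|w-y\|\le2D(w)$, then*

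$$\langle w,w-y\rangle\ge\tfrac r2D(w)-M\|s(w)\|.\tag{3.14}$$

*Moreover, for $0<\gamma\le1/2$:*

(i) *if $D(w)\le K\gamma$, then $D(T_\gamma w)\le\chi K\gamma$;*

(ii) *if $D(w)>K\gamma$, then $D(T_\gamma w)\le D(w)-r\gamma/4$.*

*Proof.* Put $\phi=\frac12\|\cdot\|^2$ and $\varrho=\|w-\bar z\|$. Let $y^*$ minimize $\phi+r\|\cdot-w\|$ over $S$. The optimality condition says that $y^*=P_S(u)$ for some $\|u\|\le r$, so $y^*\in\mathcal M$. Comparison with $\bar z$ gives $\|y^*-w\|\le\varrho$.

Thus $y,y^*\in B(\bar z,3\varrho)$ and $\|y-y^*\|\le3\|w-y^*\|$. For small $\varrho$, Lemma 2.3(ii) yields

$$\phi(y)-\phi(y^*)=\big\langle\tfrac12(y+y^*),y-y^*\big\rangle\le M\varrho\|y-y^*\|\le\tfrac r2\|w-y^*\|.$$

Comparing $y^*$ with $P_Sw$ and using Lemma 3.1(iii), we obtain

$$\phi(y)+\tfrac r2D(w)\le\phi(y^*)+r\|w-y^*\|\le\phi(P_Sw)+r\operatorname{dist}(w,S)\le\phi(w)+M\|s(w)\|.$$

Since $\phi(w)-\phi(y)\le\langle w,w-y\rangle$, this proves (3.14).

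Insert (3.14) into (3.9) with $z=y$, apply Young's inequality, and let $\|w-y\|\to D(w)$. For some constant $M_0$,

$$D(T_\gamma w)^2\le D(w)^2-r\gamma D(w)+M_0\gamma^2.$$

Take $K=\max\{1,r,2M_0/r\}$. The right side is convex in $D(w)$. Its values at $0$ and $K\gamma$ give (i) with $\chi^2=1-r/(2K)$. If $D(w)>K\gamma$, it is at most $D(w)^2-r\gamma D(w)/2$, which gives (ii). □

**Lemma 3.4.** *Assume (b1)–(b2). Let $0<h\le1$ and $\|a-\bar z\|+3h\le r$. Suppose that $x,x'$ and finitely many points $w_i$ lie in $B(a,h)$, that $D(x),D(x')\le h$, and that*

$$x-x'=\sum_i\pi_i\big(s(w_i)+\gamma_iw_i\big),\qquad\pi_i,\gamma_i>0,\qquad\|s(w_i)\|\le K\gamma_i.$$

*Then, with $M$ depending only on $K$, $L$ and $\|\bar z\|$,*

$$\|x-x'\|\le4(D(x)+D(x'))+M\big(\|a-\bar z\|+\sqrt h\big)\sum_i\pi_i\gamma_i.$$

*Proof.* Choose $y,y'\in\mathcal M$ with $\|x-y\|\le2D(x)$ and $\|x'-y'\|\le2D(x')$. Both lie in $B(a,3h)$. The case $y=y'$ is immediate. Otherwise $e=(y-y')/\|y-y'\|$ satisfies

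$$\|x-x'\|\le\langle e,x-x'\rangle+4(D(x)+D(x')).$$

For $z\in S$, Lemma 3.1(i) gives $\langle s(w_i),z-y'\rangle\le4h\|s(w_i)\|$. Lemma 2.3(i), with $t=6\sqrt h$, then gives $\langle s(w_i),e\rangle\le M\sqrt h\,\gamma_i$. Lemma 2.3(ii) gives $\langle w_i,e\rangle\le M(\|a-\bar z\|+h)$. Summing over $i$ proves the claim. □

We turn to the main results. From now on, $E_j=\|a_j-\bar z\|$.

**Theorem 3.1.** *Assume (a1)–(a2), and let $\theta>1$. Then the sequence generated by (1.2) with the above rule converges strongly to $\bar z$.*

*Proof.* Let $G_j\in[\varepsilon_j,m_j\varepsilon_j]$ be the sum of the anchor weights in Stage 1 of cycle $j$. For large $j$, (3.8) and Lemma 3.2(i) show that every iterate after $a_j$ satisfies

$$\|x^k-\bar z\|\le E_j+M\sum_{i>j}G_i.\tag{3.15}$$

Suppose first that $\sum_jG_j<\infty$. By (F1), infinitely many cycles are successful with $\|g_j\|\le\varepsilon_{j+1}$. For these cycles, (3.13) gives

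$$E_j^2\le\varepsilon_{j+1}E_j+\langle\bar z,\bar z-a_j\rangle+M\varepsilon_j^3.$$

Since $s(a_j)\to0$ along them, (3.10) shows that $E_j\to0$ along them. Now (3.15) gives $x^k\to\bar z$.

Suppose next that $\sum_jG_j=\infty$. Then $m_j\to\infty$ by (F2). List the iterates produced by all Stages 1 consecutively as $y_n$, with corresponding weights $\tilde\gamma_n\to0$. By Lemma 3.2(i),

$$y_{n+1}=T_{\tilde\gamma_n}\tilde w_n,\qquad\|\tilde w_n-y_n\|=o(\tilde\gamma_n).$$

Since $\delta$ is arbitrary in (3.11), it follows that

$$\|y_{n+1}-\bar z\|^2\le(1-2\tilde\gamma_n)\|y_n-\bar z\|^2+o(\tilde\gamma_n).$$

Lemma 2.1 gives $y_n\to\bar z$, and Lemma 3.2(i) covers the remaining iterates. □

**Theorem 3.2.** *Assume (a1)–(a2) and (b1)–(b2), and let $\theta>1$. For every sequence generated by (1.2) with the above rule, there are $M,\omega>0$ such that*

$$\|x^k-\bar z\|\le Me^{-\omega\sqrt k}\quad\text{for all }k\ge0.$$

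*Proof.* By Theorem 3.1, all points of late cycles are close to $\bar z$. Every statement below concerns sufficiently large $j$. For a successful cycle, Lemmas 3.1(iii) and 3.2(ii) give

$$\langle g_j,a_j-\bar z\rangle\ge E_j^2-M\varepsilon_j^3.\tag{3.16}$$

The main task is to show that $\{m_j\}$ is bounded. In Steps 1–4, suppose instead that $m_j\to\infty$. Then $\sigma\to1$ and $\Lambda\to\infty$. Call a cycle *tight* if $D(w^k)\le K\gamma_k$ at some iteration of its Stage 1.

*Step 1. A tight cycle is successful and satisfies*

$$\|g_j\|\le M(E_j+\varepsilon_j^{3/2}),\qquad D(b_{j+1})\le M\varepsilon_{j+1}^2.\tag{3.17}$$

Since $\chi\le\sigma$, Lemma 3.3(i) preserves the inequality $D(w^k)\le K\gamma_k$ through the rest of Stage 1. Hence $D(a_j)\le Kt_0/\Lambda$.

We prove by induction that $D(w_i)\le Kt_i$. This holds for $w_0=a_j$. Assume it up to index $i$. For $l\le i$, we have $\|s(w_l)\|\le Kt_l\le mt_l$, so these tests are passed and $\|F_l\|\le Mt_l$. By (3.5), (3.6) and Lemma 3.3(i),

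$$D(p_i)\le Mt_i/\Lambda,\qquad D(p_i+d_i)\le\chi Kt_i,\qquad\|d_i\|\le Mm\varepsilon^4\Lambda^{i-N}.\tag{3.18}$$

If $i<N$, then $w_{i+1}=p_i+\Lambda d_i+F_i/\theta$. Lemma 2.3(iii) gives

$$\begin{aligned}D(w_{i+1})&\le\chi K\Lambda t_i+Mt_i+Mm^2\varepsilon^8\Lambda^{2(i+1-N)}\\&\le\Big(\frac{\chi K}{\sigma}+\frac M\Lambda+Mm^2\varepsilon^2\Big)t_{i+1}\le Kt_{i+1}.\end{aligned}$$

Here we used $\sigma^{i+1}\ge\varepsilon^2/2$ and $m\varepsilon\to0$. The induction is complete, and the cycle is successful.

Apply Lemma 3.4 to (3.7), with $a=a_j$, $x=p_N$, $x'=p_N+d_N$ and $h=M\varepsilon^3$. Since $t_N/\Gamma\le\varepsilon^2$, it gives the first inequality in (3.17).

For the second, write $b_{j+1}=p_N+td_N+F_N/\theta$, where $t=1+\eta_j/\Gamma\le2\varepsilon^{-4}$. By (3.3) and (3.18),

$$t\big(D(p_N)+D(p_N+d_N)\big)\le M\varepsilon^2,\qquad t\|d_N\|\le M\varepsilon_{j+1}.$$

Lemma 2.3(iii) and $\varepsilon\le2\varepsilon_{j+1}$ finish the proof of (3.17). In particular, cycle $j+1$ is tight from its first iteration.

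*Step 2. All late cycles are tight.*

Otherwise, by Step 1, no late cycle is tight. Lemma 3.2(i) gives $\|b_j-a_{j-1}\|=o(\varepsilon_j)$. By Lemma 3.3(ii),

$$D(a_j)\le D(b_j)-r\varepsilon_j/4\le D(a_{j-1})-r\varepsilon_j/8.$$

Thus $\sum_j\varepsilon_j<\infty$. Also $D(b_{j+1})>K\varepsilon_{j+1}$, so $D(a_j)\ge\varepsilon_{j+1}/2\ge\varepsilon_j/4$.

By (F1), infinitely many cycles are successful with $\|g_j\|\le\varepsilon_{j+1}$. For such a cycle, choose $y\in\mathcal M$ with $\|a_j-y\|\le2D(a_j)$. Lemma 3.2(ii) and (3.14) give

$$2\varepsilon_{j+1}D(a_j)\ge\langle g_j,a_j-y\rangle\ge\tfrac r2D(a_j)-M\varepsilon_j^3.$$

Dividing by $D(a_j)$ and letting $j\to\infty$ gives $r\le0$, a contradiction.

*Step 3. We have*

$$E_{j+1}\le(1-\eta_j/2)E_j+M\varepsilon_{j+1}^{4/3}.\tag{3.19}$$

Since $\eta_j\to0$, (3.16) and (3.17) imply

$$\|a_j-\eta_jg_j-\bar z\|^2\le(1-\eta_j)E_j^2+M\varepsilon_j^3.$$

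By Lemma 3.2(i), it follows that

$$\|b_{j+1}-\bar z\|\le(1-\eta_j/2)E_j+M\varepsilon_j^{3/2}.$$

In view of (3.4), it remains to show that

$$E_j\le\|b_j-\bar z\|+M(m_j\varepsilon_j)^{3/2}.\tag{3.20}$$

Inequality (3.11) with $\delta=0$ gives $E_j^2\le\|b_j-\bar z\|^2+Mm\varepsilon^2$. This proves (3.20) when $\|b_j-\bar z\|\ge\sqrt\varepsilon$.

In the other case, note that $\|s(w^k)\|\le K\gamma_k$ throughout Stage 1. That stage therefore stays within $h=Mm\varepsilon$ of $b_j$. Moreover, $D(b_j),D(a_j)\le M\varepsilon^2$. Lemma 3.4, with $a=x=b_j$ and $x'=a_j$, gives $\|b_j-a_j\|\le M(m\varepsilon)^{3/2}$, as required.

*Step 4. The assumption $m_j\to\infty$ is contradictory.*

By (3.17), there is $M_1$ with $\|g_j\|\le M_1E_j+\varepsilon_j/4$. Put $\Phi_j=\max\{2M_1E_j,\varepsilon_j/2\}$. Then (3.3) gives

$$\|g_j\|\le\Phi_j,\qquad\varepsilon_{j+1}\le\Phi_j,\qquad\eta_j\Phi_j\ge\varepsilon_{j+1}/m_j.$$

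Since $m_j\varepsilon_{j+1}^{1/3}\to0$, the last term of (3.19) is $o(\eta_j\Phi_j)$. Consequently, $\Phi_{j+1}\le(1-\eta_j/4)\Phi_j$. In (3.3), either $\eta_j=1/m_j$ or $\varepsilon_{j+1}=\bar\varepsilon_{j+1}$. Hence

$$\Phi_{j+1}\le\Phi_j-\frac1{4m_j}\min\{\Phi_j,\bar\varepsilon_{j+1}\}.$$

By (3.4), $\sum_j\bar\varepsilon_{j+1}/m_j=\infty$, so $\Phi_{j_1}\le\bar\varepsilon_{j_1+1}$ for some arbitrarily large $j_1$. This inequality persists, because $1-1/(4m_j)\le\bar\varepsilon_{j+2}/\bar\varepsilon_{j+1}$ for large $j$. As $m_j$ is nondecreasing,

$$\varepsilon_j\le2\Phi_j\le\exp\Big(-\frac{j-j_1}{4m_j}\Big)\qquad(j\ge j_1).$$

At an index $j\ge2j_1$ where $m_j$ increases, (3.1) now gives $m_j^{20}\le8m_j$. This is impossible for $m_j\ge2$. Thus $\{m_j\}$ is bounded.

*Step 5. The rate.*

By (F2), $\varepsilon_j\le e^{-\omega_0j}$. By (F1), every late cycle is successful with $\|g_j\|\le\varepsilon_{j+1}$, so (3.16) yields $E_j\le M\varepsilon_{j+1}$. By (3.15), every iterate after $a_j$ has error at most $Me^{-\omega_0j}$.

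Finally, $\varepsilon_j\ge2^{-j}$ and $m_j$ is bounded. Hence $N$, $\log(\Lambda/t_0)$ and $\log(1/\Gamma)$ are $O(j)$, and cycle $j$ has $O(j)$ iterations. An iterate $x^k$ in cycle $j+1$ therefore has $k\le Mj^2$. This proves the theorem. □

**Remark 3.1.** The proofs use the map $w\mapsto v(w)$ only through Lemma 3.1. They remain valid for $v^k=Uw^k$, where $U$ is quasi-nonexpansive, $S=\operatorname{Fix}U\ne\emptyset$, and $I-U$ is demiclosed at zero. Condition (b1) is then replaced by $\operatorname{dist}(x,S)\le\kappa\|x-Ux\|$ near $\bar z$.

**Remark 3.2.** Theorem 3.2 is an asymptotic statement in exact arithmetic, and its constants have not been optimized. The smallest weights in a cycle are large powers of $\varepsilon_j$, so we make no claim about performance at fixed precision. Condition (b2) is a nondegeneracy condition and can fail at exceptional anchors, even for polyhedra. For those anchors we prove strong convergence but no rate.

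## 4. Demonstration examples

The first example shows that the hypotheses of Theorem 3.2 are typical for semialgebraic problems with a Slater point. The second shows that $\theta>1$ is necessary.

**Example 4.1.** Let $H_1=\mathbb R^n$ and let $H_2$ be finite-dimensional. Suppose that $c,q$ are semialgebraic and satisfy Slater's condition. This includes constraints built from convex quadratics, the $\ell_1$ norm, discrete total variation, the nuclear norm and the largest eigenvalue.

Move the anchor to $u$ by adding $\gamma_ku$ to the last line of (1.2), which amounts to translating the problem. We claim that, for almost every $u$, the rule of Section 3 gives

$$\|x^k-P_S(u)\|\le Me^{-\omega\sqrt k}.$$

Only (b2) needs verification. Genericity of identifiable manifolds is known [20], and the form needed here has a short proof.

The map $P_S$ is semialgebraic. By smooth cell decomposition [21], it is $C^2$ with locally constant rank on an open set of full measure. Let $u$ belong to this set. By the rank theorem, the image of a suitable neighborhood of $u$ is a $C^2$ submanifold contained in $S$.

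Near $P_S(u)$, parametrize this manifold as a graph $\Psi(p)$ over its tangent space, with $\Psi(0)=P_S(u)$. Put $\mathcal M=\{\Psi(p):\|p\|\le2r_0\}$ for small $r_0$. By continuity, $\mathcal M$ contains $P_S(B(u,r))$ for some $r\le r_0$.

Let $y=\Psi(p)$ and $y'=\Psi(p')$ lie within $r$ of $P_S(u)$, and let $t\ge1$. Note that $\|p'-p\|\le\|y'-y\|$. If $t\|y'-y\|\le r_0$, Taylor's formula gives

$$\|\Psi(p+t(p'-p))-y-t(y'-y)\|\le Mt^2\|y'-y\|^2.$$

Otherwise, $D(y+t(y'-y))\le t\|y'-y\|\le t^2\|y'-y\|^2/r_0$. This proves (2.2).

**Example 4.2.** Let $H_1=H_2=\ell_2$, with orthonormal basis $e_0,e_1,\dots$. Take $A=I$ and $q\equiv-1$. For $x=(x_0,x_1,\dots)$, write $y(x)=1-x_0$ and $\hat x=(x_1,x_2,\dots)$. With $h_j=2^{-j^2}$, define

$$\ell_j(x)=y(x)+2^{-j}\big(y(x)-h_j(1+x_j)\big),\qquad c(x)=\sup_{j\ge1}\ell_j(x).\tag{4.1}$$

As in the classical lower bounds of [22], each affine piece introduces a new coordinate.

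The function $c$ is convex and Lipschitz, and $c(2e_0)=-1$. Hence (a1), (a2) and (b1) hold. Since $\ell_j\to y$, we have $c\ge y$, and

$$\{x:x_0\ge1,\ \|\hat x\|\le1\}\subset S\subset\{x:x_0\ge1\}.$$

Thus $\bar z=e_0$, and (b2) holds with $\mathcal M=\{x:x_0=1,\ \|\hat x\|\le1\}$, $r=1/2$ and $L=2$. Theorem 3.2 applies for every $\theta>1$.

**Theorem 4.1.** *Apply (1.2) to Example 4.2 from $x^{-1}=x^0=0$, with any subgradients.*

(i) *If the parameters are $\theta$-admissible with $\theta<1$ and $x^k\to\bar z$, then $k^{1+\delta}\|x^k-\bar z\|\to\infty$ for every $\delta>0$.*

(ii) *If the parameters are $1$-admissible, then $\limsup_kk^{2+\delta}\|x^k-\bar z\|=\infty$ for every $\delta>0$.*

(iii) *There are $0$-admissible parameters with error $O(k^{-1})$, and $1$-admissible parameters with error $O(k^{-2})$.*

*Proof.* Put $n_j=-\nabla\ell_j=(1+2^{-j})e_0+2^{-j}h_je_j$. Since $f_k=0$, we have $v^k=P_{C_k}w^k$. This equals $w^k$ when $c(w^k)\le0$.

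Suppose that $w$ is finitely supported and $c(w)>0$. Then $c(w)>y(w)$. This is clear if $y(w)\le0$, and otherwise $\ell_j(w)>y(w)$ for large $j$. As $\ell_j\to y$ uniformly on bounded sets, $c$ is the maximum of finitely many $\ell_j$ near $w$. For each $\xi\in\partial c(w)$, the vector $-\xi$ is therefore a convex combination of the active $n_j$. In particular $\|\xi\|\ge1$, and $v=w-c(w)\xi/\|\xi\|^2$.

By induction, $x^k=\sum_j\nu_j^kn_j$ is a finite sum, where

$$\nu_j^{k+1}=(1-\gamma_k)\big(\nu_j^k+\alpha_k(\nu_j^k-\nu_j^{k-1})\big)+\pi_j^k.\tag{4.2}$$

Here $\pi_j^k=0$ unless $\ell_j(w^k)=c(w^k)>0$, in which case $0\le\pi_j^k\le c(w^k)$.

We prove (i) and (ii) together, setting $p=1$ in (i) and $p=2$ in (ii). For (ii), assume for contradiction that the error is $O(k^{-2-\delta})$. In both cases $w^k\to\bar z$.

If $j\ge2$ is active at $w^k$, the inequality $\ell_j(w^k)\ge\ell_{j-1}(w^k)$ gives $y(w^k)\le Mh_{j-1}$. Hence $0\le\pi_j^k\le Mh_{j-1}$. We claim that

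$$|\nu_j^k|\le Mk^ph_{j-1}\qquad(j\ge2,\ k\ge1).\tag{4.3}$$

Fix $j$, omit it from the notation, and put $\Delta_k=\nu^k-\nu^{k-1}$. By (4.2),

$$\Delta_{k+1}=(1-\gamma_k)\alpha_k\Delta_k-\gamma_k\nu^k+\pi^k.$$

In case (ii), (1.5) gives $\sum_kk\gamma_k<\infty$. The quantity $V_k=\max_{i\le k}|\Delta_i|$ satisfies

$$|\nu^k|\le kV_k,\qquad V_{k+1}\le(1+k\gamma_k)V_k+Mh_{j-1}.$$

Thus $V_k\le Mkh_{j-1}$, which proves (4.3).

In case (i), (1.5) gives $\gamma_k\to0$. Put $T=2/(1-\theta)$ and $V_k=\max\{|\nu^k|,|\nu^k+T\Delta_k|\}$. Then $|\nu^{k+1}|\le V_k+\pi^k$. With $\vartheta_k=(1+1/T)(1-\gamma_k)\alpha_k\le(1+\theta)/2$, we also have

$$\nu^{k+1}+T\Delta_{k+1}=\big(1-(1+T)\gamma_k-\vartheta_k\big)\nu^k+\vartheta_k(\nu^k+T\Delta_k)+(1+T)\pi^k.$$

For large $k$, the first two coefficients are nonnegative with sum at most one. Hence $V_{k+1}\le V_k+Mh_{j-1}$. The finitely many earlier steps change only the constant, uniformly in $j$. This again proves (4.3).

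With $M$ as in (4.3), let $J\ge1$ be the least integer such that $16Mk^ph_J\le1$. Then

$$J=\sqrt{p\log_2k}+O(1),\qquad 2\sum_{j>J}|\nu_j^k|\le\frac14.$$

For large $k$, we have $\sum_j(1+2^{-j})\nu_j^k=x_0^k\ge1/2$. Thus $|\nu_j^k|\ge1/(8J)$ for some $j\le J$, and

$$\|x^k-\bar z\|\ge|x_j^k|\ge\frac{2^{-J-J^2}}{8J}=k^{-p-o(1)}.$$

This proves (i) and gives the contradiction required for (ii).

For (iii), consider a finitely supported $w$ with $\|\hat w\|\le1/2$ and $y=y(w)>0$. Every active index satisfies $h_j\le2y$, because $\ell_j(w)\ge y$. As $y\to0$, the formula for $v$ therefore gives, uniformly,

$$y(v)=o(y),\qquad\hat v=\hat w+O(y^2).\tag{4.4}$$

For $p\in\{1,2\}$, put $P_n=n^{2p}$ and $\beta_n=1-\gamma_n$, where

$$\begin{aligned}p=1:&\quad\alpha_n=0,&&\gamma_n=\frac{P_{n+1}-P_n}{P_{n+1}};\\ p=2:&\quad\alpha_n=\frac{P_{n-1}}{2P_n-P_{n-1}},&&\gamma_n=\frac{P_{n+1}-2P_n+P_{n-1}}{P_{n+1}}.\end{aligned}$$

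Then $0\le\alpha_n<1$, $\gamma_n=O(n^{-p})$ and $\gamma_{n+1}/\gamma_n\to1$.

We use these parameters from a large index $n_0$, after a finite preparation without inertia. The choice $\beta_k=1/2$, $\gamma_k=1/(k+3)$ converges to $\bar z$ by (3.8), (3.11) and Lemma 2.1. Run it until $|y(x)|\le\gamma_{n_0}$ and $\|\hat x\|\le1/12$. One step with $\beta=0$ then makes $y(x)=\gamma_{n_0}$, and one idle step makes two consecutive iterates equal. Relabel them $x^{n_0-1}=x^{n_0}$; a shift of indices does not affect the order.

We verify inductively that $\|\hat x^n\|\le1/6$ and that $y(x^n),y(x^{n-1})$ lie within $\gamma_n/4$ of $\gamma_n$. These bounds give $\|\hat w^n\|\le1/2$ and $\gamma_n/4\le y(w^n)\le7\gamma_n/4$. Since $x^{n+1}=(1-\gamma_n)v^n$, (4.4) yields

$$y(x^{n+1})=(1+o(1))\gamma_n,\qquad\hat x^{n+1}=(1-\gamma_n)\hat w^n+O(n^{-2p}).$$

The first relation preserves the bounds on $y$ if $n_0$ is large. The second says that the $p$-th difference of $P_n\hat x^n$ is bounded, independently of $n_0$. Summing $p$ times gives

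$$\|\hat x^n\|\le\frac{P_{n_0}+(p-1)(n-n_0)(P_{n_0}-P_{n_0-1})}{P_n}\,\|\hat x^{n_0}\|+Mn^{-p}.$$

The fraction is at most one by convexity of $P_n$, which closes the induction. It is also $O(n^{-p-1})$ as $n\to\infty$. Hence $\|x^n-\bar z\|=O(n^{-p})$. □

**Remark 4.1.** By Theorems 3.2 and 4.1, $\theta$-admissible parameters can make the error decay faster than every power of $k$, for every starting point and every problem satisfying (a1)–(a2) and (b1)–(b2), if and only if $\theta>1$. The necessity uses an infinite-dimensional problem. The orders $1$ and $2$ are exact for that problem; we do not claim that they are attained throughout the class.
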